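# ESTIMATION OF THE CONDITIONAL DENSITY WHEN EVENTS ARE RECORDED AS CENSORED

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lifetime $Y$ with covariate $X\in[0,1]^d$ is right-censored by a variable independent of $(X,Y)$. An event at time $y$ is confirmed only with an unknown probability $q(y)$, free of $X$, and is otherwise recorded as a censoring at the same time. There is no validation sample. For positive bounded hazards and positive $q$, we show that the conditional density is identified exactly when the hazard depends on the covariate at almost every time. We then find the minimax integrated squared risk on a compact set, over anisotropic Hölder classes with $\alpha_1>0$ and $\alpha_2\ge1/2$. The design density, the censoring hazard and $q$ satisfy bounds but need not be smooth. If $q\asymp k/n$ and the standard deviation of the hazard across covariates is at least $\varepsilon$ at all times, with $\varepsilon$ below a fixed constant, this risk is of order
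$$n^{-\frac2{2+\beta}}+\big(1+k\varepsilon^2\min(1,n\varepsilon^{2+\beta})\big)^{-\frac{2\alpha_2}{2\alpha_2+1}},\qquad \beta=\frac d{\alpha_1}+\frac1{\alpha_2}.$$
For fixed $\varepsilon$, an unknown and polynomially small fraction of confirmed events thus suffices for the complete-data rate, and an adaptive estimator attains it.

**AMS subject classification.** 62N02, 62G07, 62C20.
**Keywords.** Censored data. Conditional density. Minimax rate. Misclassified indicators. Weak instruments.

## 1. Introduction

Let $(X_i,Y_i)_{1\le i\le n}$ be independent copies of a pair formed by a covariate and a lifetime, and let $\pi(x,\cdot)$ be the density of $Y$ given $X=x$. Brunel, Comte and Lacour (2007) estimate $\pi$ from
$$X_i,\qquad Z_i=Y_i\wedge C_i,\qquad \delta_i=\mathbf 1_{\{Y_i\le C_i\}},$$
by minimizing a mean square contrast with Kaplan–Meier weights. They take $C$ independent of the *pair* $(X,Y)$. This is more than identification requires, since independence given $X$ would do. We ask what the stronger assumption buys, and find that it can replace most of the indicators $\delta_i$.

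Suppose that the time $Z_i$ at which a subject leaves the study is known, but that an event is recognized only if it is confirmed, for instance by a registry. All other exits are filed as censorings. The confirmation probability $q(y)$ is unknown and may be small and irregular. Without a covariate, the law of $Y$ is then not identified.

A covariate changes this. Censoring *adds* a function of time to the hazard of exit, while confirmation *multiplies* the hazard of an event by a function of time. So all the exits reveal hazard differences between covariate values, the confirmed ones reveal hazard ratios, and the two together determine the hazard. This argument is elementary. Our main concern is its statistical cost.

We write $\pi$ in terms of a function of $(x,y)$, estimated without any indicator, and of the marginal hazard of $Y$. Only this univariate part needs confirmed events. If $q\asymp k/n$ and the covariate effect is at least $\varepsilon$ at all times, the univariate part is estimated as if from
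$$N=k\varepsilon^2\min(1,n\varepsilon^{2+\beta})\tag{1}$$
observations. Under the boundedness and Hölder conditions given below, no estimator does better (Theorem 2). The minimum in (1) marks an elbow, reached when the covariate effect becomes smaller than its own estimation error. Such an effect can still correct the records. When a fixed fraction of the events is confirmed, uniformly consistent estimation is possible exactly when $\varepsilon\gg n^{-2/(4+\beta)}$. This is the familiar rate of nonparametric testing (Ingster and Suslina, 2003).

With correct indicators, adaptive and sharp minimax results for the conditional hazard are due to Comte, Gaïffas and Guilloux (2011) and Efromovich (2024); see Efromovich (2007) for uncensored conditional densities. Indicators missing at random are treated by van der Laan and McKeague (1998), Gijbels, Lin and Ying (2007) and, closest to us, Brunel, Comte and Guilloux (2013). In those works one knows which indicators are missing, and a fixed fraction is observed. Escobar-Bach and Goudet (2020) use a copula model for indicators missing not at random. Misclassified causes of failure are corrected through externally supplied error rates by Van Rompaye, Jaffar and Goetghebeur (2012). In binary regression, Hausman, Abrevaya and Scott-Morton (1998) identify constant error rates from an index structure. We know of no earlier nonparametric rate for censored data with an unknown confirmation probability and no validation sample.

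Several of our tools are borrowed. The contrast is modelled on that of Brunel, Comte and Lacour (2007). Centering within the risk set to remove an additive baseline is the device of Lin and Ying (1994). Learning an instrument on a separate subsample goes back to Angrist and Krueger (1995), and our elbow is a nonparametric relative of the threshold for many weak instruments in Mikusheva and Sun (2022).

Section 2 sets out the model and Section 3 builds the estimators. Section 4 contains the risk bounds, Section 5 some examples and Section 6 the proofs.

## 2. Model and assumptions

### 2.1. Model

The variables $Y$ and $C$ are positive, and $C$ is independent of $(X,Y)$. We observe $n\ge12$ independent copies of $(X,Z,\Delta)$, where $\Delta\in\{0,1\}$ and
$$\mathbb P(\Delta=1\mid X,Y,C)=q(Y)\,\mathbf 1_{\{Y\le C\}}.$$
Thus a confirmed event is always a true event. We estimate $\pi$ on $A=[0,1]^d\times[0,1]$. The Lebesgue $L^2$ norm on $A$, or on either factor, is written $\|\cdot\|$.

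Put $\bar F(x,y)=\mathbb P(Y>y\mid X=x)$ and $\lambda=\pi/\bar F$. Let $f_Y$, $\bar F_Y$ and $\lambda_Y$ be the marginal density, survival function and hazard of $Y$, and let $\bar H(y)=\mathbb P(Z>y)$. We measure the covariate effect at time $y$ by
$$\sigma^2(y)=\operatorname{Var}\lambda(X,y).$$

### 2.2. Assumptions on the variables

Let $L\ge1$ be known, let $q_0,\varepsilon\in(0,1]$, and set $k=nq_0$.

- **[A1]** $X$ takes its values in $[0,1]^d$, where its density satisfies $1/L\le f_X\le L$.
- **[A2]** On $A$, $\lambda\le L$ and $|\pi(x,y)-\pi(x,y')|\le L|y-y'|^{1/2}$.
- **[A3]** On $[0,1]$, $C$ has a hazard $\mu\le L$.
- **[A4]** On $[0,1]$, $q_0/L\le q\le Lq_0$.
- **[A5]** On $[0,1]$, $\sigma\ge\varepsilon$.

The functions $f_X$, $\mu$ and $q$ are unknown and merely measurable. A condition of the type [A5] cannot be avoided.

**Proposition 1.** *Among the models that satisfy [A1] and have $\lambda,\mu,q$ positive and bounded on $A$, the law of $(X,Z,\Delta)$ determines $\pi$ on $A$ if and only if $\sigma>0$ almost everywhere on $[0,1]$.*

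### 2.3. The collection of models

Fix an integer $r\ge1$. Let $F_{m_1}$ be the space of functions on $[0,1]^d$ that are polynomials of degree at most $r$ in each variable on every dyadic cube of side $2^{-m_1}$. Let $H_{m_2}$ be the analogous space on $[0,1]$. Set $S_m=F_{m_1}\otimes H_{m_2}$, with dimension $D_m\asymp2^{dm_1+m_2}$.

An orthonormal basis $(e_j)$ of $S_m$ satisfies $\sum_je_j^2\le(r+1)^{d+1}D_m$. The orthogonal projections on these spaces increase sup norms by a factor at most $(r+1)^{d+1}$. We put $B=(r+1)^{d+1}Le^L$.

## 3. Estimation procedure

### 3.1. A factorization of the conditional density

Since $C$ is independent of $(X,Y)$, the law of $X$ given $Z\ge y$ does not involve the censoring. It is
$$Q_y(dx)=R(x,y)f_X(x)\,dx,\qquad R=\bar F/\bar F_Y.$$
Write $Q_yt=\int t(x,y)Q_y(dx)$, so that $\lambda_Y(y)=Q_y\lambda$. Define
$$\rho=-\partial_yR=R(\lambda-\lambda_Y)=\frac{\pi-\lambda_Y\bar F}{\bar F_Y}.\tag{2}$$
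Then $\pi=\Psi(\rho,\lambda_Y)$, where
$$\Psi(t,g)(x,y)=e^{-\int_0^yg}\Big\{t(x,y)+g(y)\Big(1-\int_0^yt(x,z)\,dz\Big)\Big\}.$$
We reach $\rho$ through the linear form
$$\mathcal L(t)=\iint_At\rho f_X=\int_0^1\operatorname{Cov}_{Q_y}(t,\lambda)\,dy.$$

### 3.2. Definition of the contrasts

Take six disjoint blocks $I_1,\dots,I_6$ of $n_0=\lfloor n/6\rfloor$ observations. For a block $I$, let $n_I(y)$ be the number of $i\in I$ with $Z_i\ge y$. Let $\hat Q^I_y$ be the empirical law of their covariates, or zero if there are none. All the sums below over $i$ that involve $Z_i$ as an argument are restricted to $Z_i\le1$. With $0/0=0$, put
$$\hat{\mathcal L}_I(t)=\sum_{i\in I}\frac{t(X_i,Z_i)-\hat Q^I_{Z_i}t}{n_I(Z_i)-1}.$$
This form uses no indicator.

Cut $[0,1]$ into $n$ equal bins, and write $y\sim z$ if $y$ and $z$ share a bin. For distinct blocks $I,J$, put
$$\hat U_{IJ}(t)=\sum_{i\in I}\Delta_i\big\{t(X_i,Z_i)-\hat Q^J_{Z_i}t\big\},$$
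$$\hat V_{IJ}(t)=\hat{\mathcal L}_J(t^\sharp),\qquad t^\sharp(x,y)=n\sum_{i\in I}\Delta_i\,t(x,Z_i)\mathbf 1_{\{y\sim Z_i\}}.$$

**Proposition 2.** *Assume [A1]–[A4]. Let $k_0=n_0q_0$ and $\omega=q\bar H/q_0$. There is $K=K(L)$ such that, for every bounded Borel function $t$ on $A$,*
$$\mathbb E\big(\hat{\mathcal L}_I(t)-\mathcal L(t)\big)^2\le K\|t\|^2/n,\tag{3}$$
$$\mathbb E\Big(\frac{\hat U_{IJ}(t)}{k_0}-\mathcal L(\omega t)\Big)^2+\mathbb E\Big(\frac{\hat V_{IJ}(t)}{k_0}-\mathcal L(\omega\lambda_Yt)\Big)^2\le K\|t\|^2/k.\tag{4}$$

The same irregular weight $\omega$ appears in both parts of (4), so it never has to be estimated.

*First step.* Consider the contrast
$$\gamma_I(t)=\frac1{n_0}\sum_{i\in I}\int_0^1t^2(X_i,y)\,dy-2\hat{\mathcal L}_I(t).$$
For $0\le m_1,m_2\le\log_2n$, let $\hat\rho_m$ minimize $\gamma_{I_1}$ over $\{t\in S_m:\|t\|_\infty\le B\}$. Let $\tilde\rho$ minimize $\gamma_{I_2}$ among the $\hat\rho_m$.

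*Second step.* For a function $g$ of time, consider
$$\Gamma_{IJ}(g)=\hat U_{IJ}(g^2\tilde\rho)-2\hat V_{IJ}(g\tilde\rho).$$
For $0\le l\le\log_2n$, let $\hat\lambda_l$ minimize $\Gamma_{I_3I_4}$ over $\{g\in H_l:\|g\|_\infty\le B\}$. Let $\tilde\lambda$ minimize $\Gamma_{I_5I_6}$ among the $\hat\lambda_l$.

The estimator is $\tilde\pi=\Psi(\tilde\rho,\tilde\lambda)$. Its only inputs besides the data are $L$ and $r$.

### 3.3. Link with instrumental regression

By (4), $\hat U(\lambda_Yt)\approx\hat V(t)$ for every $t$. The second step solves this equation with $\tilde\rho$ as an instrument. For small $\varepsilon$ this instrument may be useless, because $\tilde\rho$ may smooth the covariate effect away. We then use a noisier instrument with little bias. This version depends on $k$, $\varepsilon$ and the regularity $(\alpha_1,\alpha_2)$.

Let $m_1,m_2$ be the smallest integers with $2^{-m_i\alpha_i}\le c_1\varepsilon$, where $c_1\le1$ is a small constant fixed in Section 6.4. Put
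$$\phi=\sum_j\hat{\mathcal L}_{I_1}(e_j)\,e_j\in S_m,\qquad h=1/\lceil N^{1/(2\alpha_2+1)}\rceil.\tag{5}$$
Cut $[0,1]$ into intervals of length $h$. Cut each interval into $2r+1$ equal pieces, and call the first, third, fifth, … pieces $T_0,\dots,T_r$. On this interval, let $P$ be the polynomial of degree at most $r$ that solves
$$\hat U_{I_3I_4}(P\mathbf 1_{T_a}\phi)=\hat V_{I_3I_4}(\mathbf 1_{T_a}\phi),\qquad a=0,\dots,r,\tag{6}$$
with $P=0$ if the system is singular. Clipping these polynomials to $[0,L]$ defines $\check\lambda$. Set $\check\pi=\Psi(\tilde\rho,\check\lambda)$.

## 4. Main results

### 4.1. Covariate effect of fixed size

**Theorem 1.** *Under [A1]–[A5], there is $K=K(L,d,r,\varepsilon)$ such that*
$$\mathbb E\|\tilde\pi-\pi\|^2\le K\Big[\min_m\Big\{\operatorname{dist}^2(\rho,S_m)+\frac{D_m}n\Big\}+\min_l\Big\{\operatorname{dist}^2(\lambda_Y,H_l)+\frac{2^l}k\Big\}+\frac{\log^2n}n+\frac{\log n}k\Big],$$
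*where $m_1,m_2,l$ range between $0$ and $\log_2n$.*

The multivariate dimension $D_m$ is divided by the full sample size. Only the univariate dimension is divided by $k$.

### 4.2. The minimax rate

Let $\|\cdot\|_{C^a}$ be the usual Hölder norm, built on the derivatives of order up to $\lceil a\rceil-1$. Let $\mathcal P(q_0,\varepsilon)$ be the set of models that satisfy [A1]–[A5] and, on $A$,
$$\sup_y\|\pi(\cdot,y)\|_{C^{\alpha_1}}\le L,\qquad\sup_x\|\pi(x,\cdot)\|_{C^{\alpha_2}}\le L.$$
Recall that $\beta=d/\alpha_1+1/\alpha_2$ and that $N$ is given by (1).

**Theorem 2.** *Let $\alpha_1>0$ and $\alpha_2\ge1/2$. There are $L_0$ and $\varepsilon_0>0$, depending only on $\alpha_1,\alpha_2,d$, such that for $L\ge L_0$, $0<\varepsilon\le\varepsilon_0$, $0<q_0\le1$ and $n\ge12$,*
$$\inf_{\hat\pi}\sup_{\mathcal P(q_0,\varepsilon)}\mathbb E\|\hat\pi-\pi\|^2\asymp n^{-\frac2{2+\beta}}+(1+N)^{-\frac{2\alpha_2}{2\alpha_2+1}}.$$
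*The constants do not depend on $n,q_0,\varepsilon$. The upper bound is attained by $\check\pi$ with $r\ge\max(\alpha_1,\alpha_2)$.*

The first term is the usual rate for complete data. For $d=1$ it is the rate $n^{-2\bar\alpha/(2\bar\alpha+2)}$ that Brunel, Comte and Lacour (2007, Corollary 1) obtain without censoring.

**Corollary 1.** *Under the conditions of Theorem 2:*

*(i) For fixed $\varepsilon$, the complete-data rate is attainable if and only if $k\gtrsim n^{(2+1/\alpha_2)/(2+\beta)}$.*

*(ii) For fixed $\varepsilon$, the adaptive estimator $\tilde\pi$ attains the minimax rate whenever $\max(\alpha_1,\alpha_2)\le r$ and $k\ge(\log n)^{2\alpha_2+1}$.*

*(iii) For fixed $q_0$, the minimax risk tends to zero if and only if $n^{2/(4+\beta)}\varepsilon\to\infty$.*

We do not claim adaptation when $\varepsilon\to0$. The last result separates the role of the unknown $q$ from that of the censoring assumption.

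**Proposition 3.** *Take $\alpha_1,\alpha_2,L$ as in Theorem 2, and suppose that $q\equiv q_0\le1/2$ is known. Let $0\le\varepsilon\le\varepsilon_0$, where $\varepsilon=0$ means that [A5] is dropped.*

*(i) The minimax risk is of order $n^{-2/(2+\beta)}+(1+k)^{-2\alpha_2/(2\alpha_2+1)}$.*

*(ii) If $C$ is only assumed independent of $Y$ given $X$, with conditional hazard at most $L$, the minimax risk is at least of order $(1+k)^{-2/(2+\beta)}$.*

Hence the price of not knowing $q$ is the passage from $k$ to $N$. If censoring may depend on $X$, a vanishing fraction of confirmed events never gives the complete-data rate, even when this fraction is known.

## 5. Examples

Assumption [A5] holds for proportional hazards $\lambda_0(y)e^{b(x)}$ when $\lambda_0$ is bounded below and $b(X)$ is not degenerate. It also holds for additive hazards $\lambda_0(y)+b(x)$ with $b(X)$ not degenerate. The estimators use neither structure, and the direction of the effect may change with time.

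For fixed $\varepsilon$, Corollary 1 gives the following requirements.

| $d$ | $(\alpha_1,\alpha_2)$ | complete-data rate | confirmed events needed |
|---|---|---|---|
| 1 | (2, 2) | $n^{-2/3}$ | $n^{5/6}$ |
| 1 | (1, 1) | $n^{-1/2}$ | $n^{3/4}$ |
| 5 | (2, 2) | $n^{-2/5}$ | $n^{1/2}$ |

To see the elbow, take the second row with $q_0$ fixed and $\varepsilon\asymp n^{-a}$. The minimax risk is of order $n^{-1/2}$ for $a\le1/8$. It is of order $n^{-2(1-2a)/3}$ for $1/8\le a\le1/4$, and of order $n^{-4(1-3a)/3}$ for $1/4\le a\le1/3$. For $a\ge1/3$ it does not tend to zero.

## 6. Proofs

The positive constants $K,c$ may change from line to line. They depend only on $L,d,r,\alpha_1,\alpha_2$, and in Section 6.3 also on $\varepsilon$.

On $A$ we have $e^{-L}\le R\le e^L$, $|\rho|\le Le^L$, $\bar H\ge e^{-2L}$ and $c\le\omega\le K$. If $|t|,|g|\le B$, the definition of $\Psi$ gives
$$\|\Psi(t,g)-\pi\|\le K\big(\|t-\rho\|+\|g-\lambda_Y\|\big).\tag{7}$$
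By (2) and [A5],
$$s(y):=\|\rho(\cdot,y)\|\ge e^{-L}L^{-1/2}\sigma(y)\ge c\varepsilon.\tag{8}$$

We have $f_Y=\int\pi f_X\,dx$, $\bar F=1-\int_0^y\pi$ and $\lambda_Y=f_Y/\bar F_Y$. Hölder spaces are algebras and $\bar F_Y\ge e^{-L}$. So by (2), $\rho$ inherits the Hölder bounds of $\pi$ in each variable, and $\lambda_Y$ inherits those in $y$, up to constants.

### 6.1. Proof of Proposition 1

Given $X=x$, the law of $(Z,\Delta)$ determines, and is determined by, the hazard of exit $\lambda^Z=\lambda+\mu$ and the hazard of a confirmed event $\lambda^*=q\lambda$. We have
$$\operatorname{Var}\lambda^Z(X,y)=\sigma^2(y),\qquad\operatorname{Cov}\big(\lambda^*(X,y),\lambda^Z(X,y)\big)=q(y)\sigma^2(y).$$
If $\sigma>0$ almost everywhere, this identifies $q$, then $\lambda=\lambda^*/q$, and then $\pi$.

Suppose instead that $\{\sigma=0\}\cap[0,1]$ has positive measure. On this set $\lambda$ is free of $x$. There, replace $(\lambda,\mu,q)$ by $\big(\lambda+\mu/2,\ \mu/2,\ q\lambda/(\lambda+\mu/2)\big)$. This changes $\pi$ but neither $\lambda^Z$ nor $\lambda^*$. ∎

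### 6.2. Proof of Proposition 2

Given $n_I(y)=j$, the covariates at risk at time $y$ are $j$ independent draws from $Q_y$. Since $n_I(y)$ is binomial,
$$\mathbb E\frac1{n_I(y)+1}\le\frac1{(n_0+1)\bar H(y)}\le\frac Kn.\tag{9}$$

*Proof of (3).* Use the filtration generated by all the covariates and the processes $\mathbf 1_{\{Z_i\le y\}}$, $i\in I$. These processes have intensities $\mathbf 1_{\{Z_i\ge y\}}(\lambda(X_i,y)+\mu(y))$ and no common jumps. The variable $\hat{\mathcal L}_I(t)$ is the sum of the integrals against them of the bounded predictable processes
$$\chi_i(y)=\mathbf 1_{\{Z_i\ge y\}}\frac{t(X_i,y)-\hat Q^I_yt}{n_I(y)-1}.$$
Because $\sum_i\chi_i=0$, the censoring hazard drops out of the compensator:
$$\hat{\mathcal L}_I(t)=M+\int_0^1\hat c(y)\,dy,\qquad\hat c(y)=\sum_i\chi_i(y)\lambda(X_i,y).$$
The martingale part satisfies $\mathbb EM^2\le2L\int_0^1\mathbb E\sum_i\chi_i^2\,dy$.

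Condition on $n_I(y)=j\ge2$. Then $\sum_i\chi_i^2$ has mean $\operatorname{Var}_{Q_y}(t)/(j-1)$. Moreover, $\hat c(y)$ is the unbiased sample covariance of $t$ and $\lambda$. It is a U-statistic with kernel $\frac12(t-t')(\lambda-\lambda')$, so its variance is at most $L^2Q_y(t^2)/j$.

If $j\le1$, all the $\chi_i$ vanish, and $\operatorname{Cov}_{Q_y}(t,\lambda)^2\le L^2Q_y(t^2)$. Now (9) and integration in $y$ give (3).

*Proof of (4).* On $\{\Delta=1\}$, the pair $(X,Z)$ has sub-density $q_0\omega\lambda Rf_X\le Kq_0$. The time $Z$ has sub-density $q_0\omega\lambda_Y$.

With $Q$ in place of $\hat Q^J$, the variable $\hat U_{IJ}(t)$ is a sum of independent terms, with mean $k_0\mathcal L(\omega t)$ and variance at most $Kk\|t\|^2$. The replacement error is $\sum_{i\in I}\Delta_ie(Z_i)$, where $e(y)=Q_yt-\hat Q^J_yt$ is independent of block $I$. By (9), $\mathbb E\|e\|^2\le K\|t\|^2/n$. The error therefore has second moment at most $K(k+k^2)\|t\|^2/n\le Kk\|t\|^2$.

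For $\hat V$, the Cauchy–Schwarz inequality on a bin gives
$$\mathbb E\,t^\sharp(x,y)^2\le Kn^2\Big(k+\frac{k^2}n\Big)\int_{z\sim y}t^2(x,z)\,dz,$$
so $\mathbb E\|t^\sharp\|^2\le Knk\|t\|^2$. Applying (3) conditionally on block $I$, we get
$$\mathbb E\big(\hat V_{IJ}(t)-\mathcal L(t^\sharp)\big)^2\le Kk\|t\|^2.$$

Let $\bar\rho(x,y)$ be the average of $\rho(x,\cdot)$ over the bin of $y$. Then
$$\mathcal L(t^\sharp)=\sum_{i\in I}\Delta_i\int t(x,Z_i)\bar\rho(x,Z_i)f_X(x)\,dx.$$
This sum has variance at most $Kk\|t\|^2$ and mean $k_0\iint\omega\lambda_Yt\bar\rho f_X$. By [A2], $\|\bar\rho-\rho\|^2\le K/n$. So the squared distance of this mean from $k_0\mathcal L(\omega\lambda_Yt)$ is at most $Kk^2\|t\|^2/n\le Kk\|t\|^2$. Dividing by $k_0^2\asymp k^2$ gives (4). ∎

### 6.3. Proof of Theorem 1

One lemma covers both the fitting and the selection.

**Lemma 1.** *Let $w,g_*$ be bounded functions, and let $\hat a,\hat b$ be random linear forms such that, for all bounded $t$,*
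$$\mathbb E\Big(\hat a(t)-\int wt\Big)^2+\mathbb E\Big(\hat b(t)-\int wg_*t\Big)^2\le v\|t\|^2.$$
*Let $\mathcal C$ be a compact set of functions bounded by $B$, such that $\{g,g^2:g\in\mathcal C\}$ spans a space of dimension at most $D$. Let $\hat g$ minimize $\hat a(g^2)-2\hat b(g)$ over $\mathcal C$. Then, for every $w_0>0$,*
$$\mathbb E\|\hat g-g_*\|^2\le K'\Big\{\inf_{g\in\mathcal C}\|g-g_*\|^2+Dv+\operatorname{Leb}(w<w_0)\Big\},$$
*where $K'$ depends only on $w_0$, $B$ and the bounds on $w$ and $g_*$.*

*Proof.* Let $W^2$ be the sum of the squared norms of the two error forms on the spanned space. Expanding in an orthonormal basis gives $\mathbb EW^2\le Dv$. For $g\in\mathcal C$, the definition of $\hat g$ and the bound $\|\hat g^2-g^2\|\le2B\|\hat g-g\|$ yield
$$\int w(\hat g-g_*)^2\le\int w(g-g_*)^2+(2B+2)W\|\hat g-g\|.$$
The left side is at least $w_0\|\hat g-g_*\|^2-K'\operatorname{Leb}(w<w_0)$. The last term is at most $\frac{w_0}2\|\hat g-g_*\|^2+\|g-g_*\|^2+K'W^2$. Rearrange and take expectations. ∎

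For the first step, take
$$\hat a(t)=n_0^{-1}\sum_{i\in I}\int_0^1t(X_i,y)\,dy,\qquad\hat b=\hat{\mathcal L}_I,\qquad w=f_X,\qquad g_*=\rho.$$
By (3), the lemma applies with $v=K/n$ and $w_0=1/L$. The elements of $S_m$ and their squares are piecewise polynomials of degree at most $2r$, so $D\le2^{d+1}D_m$. The projection of $\rho$ on $S_m$ is bounded by $B$. Hence
$$\mathbb E\|\hat\rho_m-\rho\|^2\le K\{\operatorname{dist}^2(\rho,S_m)+D_m/n\}.$$
Apply the lemma again, conditionally on $I_1$, to the finite set of the $\hat\rho_m$. Now $D\le K\log^2n$, and therefore
$$\mathbb E\|\tilde\rho-\rho\|^2\le K\min_m\{\operatorname{dist}^2(\rho,S_m)+D_m/n\}+K\frac{\log^2n}n.\tag{10}$$
This bound does not use [A5], and its constant is free of $\varepsilon$.

For the second step, condition on $I_1$ and $I_2$, and take
$$\hat a(g)=\frac{\hat U(g\tilde\rho)}{k_0},\qquad\hat b(g)=\frac{\hat V(g\tilde\rho)}{k_0},\qquad w(y)=\omega(y)\int\tilde\rho\rho f_X\,dx,\qquad g_*=\lambda_Y.$$
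By (4), $v=K/k$. At any $y$ where $\|(\tilde\rho-\rho)(\cdot,y)\|\le s(y)/(2L^2)$, we have $\int\tilde\rho\rho f_X\,dx\ge s^2(y)/(2L)$. So (8) and Markov's inequality give, for $w_0=c\varepsilon^2$,
$$\operatorname{Leb}(w<w_0)\le K\|\tilde\rho-\rho\|^2.$$
Two applications of Lemma 1, as in the first step, give
$$\mathbb E\|\tilde\lambda-\lambda_Y\|^2\le K\Big[\min_l\{\operatorname{dist}^2(\lambda_Y,H_l)+2^l/k\}+\frac{\log n}k+\mathbb E\|\tilde\rho-\rho\|^2\Big].$$
Combine this with (10) and (7). ∎

### 6.4. Proof of Theorem 2: upper bound

Let $\Pi_1,\Pi_2$ be the projections on $F_{m_1}$ and $H_{m_2}$, each acting on its own variable. Taylor's formula gives, for every $m$,
$$\|\rho-\Pi_i\rho\|_\infty\le K2^{-m_i\alpha_i},\qquad i=1,2.\tag{11}$$
Choosing $2^{-m_i\alpha_i}\asymp n^{-1/(2+\beta)}$ in (10) gives $\mathbb E\|\tilde\rho-\rho\|^2\le Kn^{-2/(2+\beta)}$. By (7), it remains to treat $\check\lambda$. Since $\check\lambda$ is bounded, we may assume $N\ge1$. From now on $m$ is the index used in (5), so $D_m\le K\varepsilon^{-\beta}$.

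*Step 1: the target of the instrument.* Let $\phi_0=\Pi_1\Pi_2(\rho f_X)$. Fix $y$ and write $u=\rho(\cdot,y)$ and $s=s(y)$. By (8), the errors in (11) are at most $Kc_1s$. For $c_1$ small enough,
$$s\,\|\Pi_1(uf_X)\|\ge\langle uf_X,\Pi_1u\rangle\ge s^2/L-Kc_1s^2\ge s^2/(2L).$$
Also $\|\phi_0(\cdot,y)-\Pi_1(uf_X)\|\le Kc_1s$, because $\Pi_2$ commutes with multiplication by $f_X$. Finally, $\langle\Pi_1(uf_X),uf_X\rangle=\|\Pi_1(uf_X)\|^2$. After decreasing $c_1$ once more, we obtain
$$\|\phi_0(\cdot,y)\|\le Ks(y),\qquad w(y):=\omega(y)\int\phi_0\rho f_X\,dx\ge cs^2(y).\tag{12}$$

*Step 2: relative errors.* Apply (3) to $\Pi_1\Pi_2t$, and to the function $\sum_je_j(x,y)e_j$. This gives
$$\mathbb E\langle\phi-\phi_0,t\rangle^2\le K\|t\|^2/n,\qquad\mathbb E(\phi-\phi_0)^2(x,y)\le K\varepsilon^{-\beta}/n.\tag{13}$$
Let $T$ be one of the pieces $T_a$, and let $g$ be supported in $T$ with $|g|\le1$. Put $w_T=\int_Tw$. By (12) and (8), $w_T\ge c\int_Ts^2\ge c\varepsilon^2h$.

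Use (4) conditionally on $I_1$, and then (12) and (13):
$$\begin{aligned}\mathbb E\Big(\frac{\hat U(g\phi)}{k_0}-\int wg\Big)^2&\le\frac Kk\,\mathbb E\|g\phi\|^2+2\,\mathbb E\langle\phi-\phi_0,\omega g\rho f_X\rangle^2\\&\le\frac Kk\Big(w_T+\frac{h\varepsilon^{-\beta}}n\Big)\\&\le\frac{Kw_T^2}{kh}\Big(\frac1{\varepsilon^2}+\frac1{n\varepsilon^{4+\beta}}\Big)\le\frac{Kw_T^2}{Nh}.\end{aligned}\tag{14}$$
The same argument bounds $\mathbb E\big(\hat V(g\phi)/k_0-\int w\lambda_Yg\big)^2$ by the same quantity.

*Step 3: the linear system.* On an interval $[y_0,y_0+h]$ of the partition, write $P_\theta(y)=\sum_{j=0}^r\theta_j((y-y_0)/h)^j$. Dividing row $a$ of (6) by $k_0w_{T_a}$ gives a system $\hat G\theta=\hat z$. Its deterministic counterpart is defined by
$$(G\theta)_a=\frac1{w_{T_a}}\int_{T_a}wP_\theta,\qquad z_a=\frac1{w_{T_a}}\int_{T_a}w\lambda_Y.$$
By (14), $\mathbb E\big(|\hat G-G|^2+|\hat z-z|^2\big)\le K/(Nh)$.

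Since $w>0$, the number $(G\theta)_a$ is the value of $P_\theta$ at some point of $T_a$. These $r+1$ points are at least $h/(2r+1)$ apart. Lagrange interpolation gives $|\theta|\le K_r|G\theta|$, however irregular $w$ may be.

The Taylor polynomial $P_{\theta^*}$ of $\lambda_Y$ at $y_0$ satisfies $|\theta^*|\le K$ and $|P_{\theta^*}-\lambda_Y|\le Kh^{\alpha_2}$ on the interval. Hence $|G\theta^*-z|\le Kh^{\alpha_2}$. On the event $|\hat G-G|\le1/(2K_r)$, the system is nonsingular, and its solution satisfies
$$|\hat\theta-\theta^*|\le2K_r|\hat z-\hat G\theta^*|\le K\big(|\hat z-z|+|\hat G-G|+h^{\alpha_2}\big).$$
The complementary event has probability at most $K/(Nh)$, and on it $|\check\lambda-\lambda_Y|\le L$. Therefore
$$\mathbb E\|\check\lambda-\lambda_Y\|^2\le K\Big(h^{2\alpha_2}+\frac1{Nh}\Big)\le KN^{-2\alpha_2/(2\alpha_2+1)}.\qquad∎$$

### 6.5. Proof of Theorem 2: lower bound

We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12) in the following form. Let a target function be indexed by $\theta\in\{0,1\}^p$. Suppose that on the $a$-th of $p$ disjoint sets it depends only on $\theta_a$, with two versions at squared $L^2$ distance at least $\tau^2$. If the laws of the data at neighbouring vertices are within $1/2$ in total variation, every estimator has average squared risk at least $p\tau^2/16$.

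Write $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is jointly convex and subadditive over products, and $\mathsf H$ dominates the total variation distance. The elbow comes from the next lemma.

**Lemma 2.** *Let $\nu$ be a finite measure of mass $|\nu|$. Let $g,g'$ have zero $\nu$-integral and be bounded in absolute value by $a\le1/2$. Let $\bar P_g$ be the equal mixture of the laws of the Poisson processes with intensities $(1+g)\nu$ and $(1-g)\nu$. Then, with a numerical constant $K$,*
$$\mathsf H^2(\bar P_g,\bar P_{g'})\le K\min(1,a^2|\nu|)\,\|g-g'\|^2_{L^2(\nu)}.$$

*Proof.* For two Poisson processes, $\mathsf H^2$ is at most the squared Hellinger distance between their intensities. Convexity then gives the bound $\|g-g'\|^2_{L^2(\nu)}$.

Now assume $\gamma:=a^2|\nu|\le1$. Let $\mathbb E_0$ refer to the process with intensity $\nu$, and let $M$ be its number of points. Put $\kappa=(1-a^2)^{-1/2}\le1+a^2$. With products taken over the points, the likelihood ratio of $\bar P_g$ is
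$$\ell_g=\tfrac12\Big\{\prod(1+g)+\prod(1-g)\Big\}\ge\prod\sqrt{1-g^2}\ge\kappa^{-M}.$$
Hence $\mathsf H^2\le\mathbb E_0[\kappa^M(\ell_g-\ell_{g'})^2]$. With inner products and norms relative to $\nu$,
$$\mathbb E_0[\kappa^M\ell_g\ell_{g'}]=e^{(\kappa-1)|\nu|}\cosh(\kappa\langle g,g'\rangle).$$
Expanding the hyperbolic cosine and telescoping the tensor powers gives
$$\mathsf H^2\le e^\gamma\sum_{j\ge1}\frac{\kappa^{2j}}{(2j)!}\big\|g^{\otimes2j}-g'^{\otimes2j}\big\|^2\le e^\gamma\sum_{j\ge1}\frac{\kappa^{2j}(2j)^2\gamma^{2j-1}}{(2j)!}\|g-g'\|^2\le K\gamma\|g-g'\|^2.\qquad∎$$

*Step 1: a family of models.* Fix a smooth function $u\ne0$, compactly supported in $(0,1)^d$, with $\int u=0$. Fix a smooth function $v$, compactly supported in $(0,1)$, with $v(t)=t-1/2$ on $[1/4,3/4]$.

For $\eta\in(0,1]$, put $h_1=1/(4\lceil\eta^{-1/\alpha_1}\rceil)$ and $h_2=\eta^{1/\alpha_2}$. Thus $h_1^dh_2\asymp\eta^\beta$. For signs $\xi_{jl}=\pm1$ and $y\ge0$, let
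$$\zeta(x,y)=c_2\eta h_2\sum_{j,l}\xi_{jl}\,u(x/h_1-j)\,v(y/h_2-l+o_j).$$
Here $j\in\{0,\dots,1/h_1-1\}^d$ and $0\le l\le\lceil1/h_2\rceil$. The offset $o_j$ is $1/2$ if $j_1$ is odd and $0$ otherwise. The terms are supported in disjoint cells of volume at most $h_1^dh_2$. Also $\zeta(x,0)=0$ and $\int\zeta\,dx=0$.

With $h$ as in (5) and $\theta\in\{0,1\}^{1/h}$, let
$$b_\theta(y)=c_3h^{\alpha_2}\sum_{a=0}^{1/h-1}\theta_a\,v(y/h-a).$$
Define a model by
$$f_X=1,\qquad R=1+\zeta,\qquad\lambda_Y=1+b_\theta,\qquad\mu=2-\lambda_Y,\qquad q=\frac{q_0}{2\lambda_Y},\tag{15}$$
with $\bar F=R\exp(-\int_0^y\lambda_Y)$. Then $\rho=-\partial_y\zeta$ and $\lambda=\lambda_Y+\rho/R$.

For small $c_2,c_3$ we have $|\zeta|,|\rho|\le1/8$ and $|b_\theta|\le1/4$. So $\lambda\in[1/2,3/2]$ and $q\le1$, and the model is well defined. The Hölder norms of $\zeta$, $\rho$ and $b_\theta$ are bounded uniformly in $\eta$ and $h$. Thus [A1]–[A4] and the Hölder conditions hold for $L\ge L_0$.

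For each $y\in[0,1]$, one of the two offsets puts the fractional part of $y/h_2+o_j$ in $[1/4,3/4]$, where $v'=1$. Hence $\int_{x_1<1/2}\rho^2\,dx\ge c\,c_2^2\eta^2$. Moreover,
$$\sigma^2(y)\ge\tfrac12\operatorname{Var}_{Q_y}(\lambda)=\tfrac12\int\frac{\rho^2}R\,dx.$$
So $\sigma\ge\varepsilon_0\eta$ for some $\varepsilon_0\in(0,1]$ that depends only on $c_2$ and $u$. The constant $c_2$ is fixed in Step 3, independently of $c_3$.

In (15), $\bar H(y)=e^{-2y}$. The density of $(X,Z)$ is $e^{-2y}(2R+\rho)$, and its sub-density on $\{\Delta=1\}$ is $\frac{q_0}2e^{-2y}(R+\rho/\lambda_Y)$. When $\zeta=0$, the law $P_0$ of one observation therefore does not depend on $\theta$. In general the law is $(1+g)P_0$, where
$$g=\zeta+\frac\rho{\lambda_Y}\ \text{ on }\{\Delta=1\},\qquad g=\zeta+\rho\,\frac{2-q_0/\lambda_Y}{4-q_0}\ \text{ on }\{\Delta=0\}.$$
On each cell, $g$ is $\xi_{jl}$ times a function that is free of the signs and has zero $P_0$-integral. We have $|g|\le\min(1/2,Kc_2\eta)$. For equal signs, since $P_0(\Delta=1,\,Z\in dy)\le q_0\,dy$,
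$$\int(g_\theta-g_{\theta'})^2\,dP_0\le Kq_0\eta^2\|b_\theta-b_{\theta'}\|^2.\tag{16}$$

*Step 2: the term in $N$.* Take $\eta=\varepsilon/\varepsilon_0$, so that all the models (15) lie in $\mathcal P(q_0,\varepsilon)$. Draw the signs independently and uniformly.

Suppose first that the sample size is Poisson with mean $2n$. The cells are then independent, and outside them the law does not depend on $\theta$. Each cell has mass at most $Kn\eta^\beta$ under $\nu=2nP_0$. For neighbours $\theta,\theta'$, Lemma 2 and (16) bound the squared Hellinger distance between the two mixtures by
$$K\min(1,n\varepsilon^{2+\beta})\,nq_0\varepsilon^2\,\|b_\theta-b_{\theta'}\|^2\le Kc_3^2Nh^{2\alpha_2+1}\le Kc_3^2.$$

The total variation distance between the mixtures is nondecreasing in the sample size. Its Poisson version is the average over the sample size, which is at least $n$ with probability at least $1/2$. The distance for $n$ observations is thus at most twice the Poisson one. It is at most $1/2$ when $c_3$ is small.

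By Assouad's lemma, every estimator of $\lambda_Y$ has maximal risk at least
$$ch^{2\alpha_2}\ge c(1+N)^{-2\alpha_2/(2\alpha_2+1)}.$$
Given an estimator $\hat\pi$, set $\hat f=\int\hat\pi\,dx$ and $\hat\lambda=\hat f/\max(e^{-2},1-\int_0^y\hat f)$. On the family (15), $\|\hat\lambda-\lambda_Y\|\le K\|\hat\pi-\pi\|$. The lower bound therefore passes to $\pi$.

*Step 3: the term in $n$.* Take $\theta=0$. On $\{x_1<1/2\}$, use $\zeta$ with $\eta=1$ and fixed signs, which ensures $\sigma\ge\varepsilon_0$. On $\{x_1>1/2\}$, use $\zeta$ with $\eta=n^{-1/(2+\beta)}$. The signs of the cells of this half that lie in $A$ and have $o_j=0$ are the parameters. There are at least $c\eta^{-\beta}$ of them.

Now $\pi=e^{-y}(1+\zeta+\rho)$, and $|h_2v-v'|\ge3/4$ on $[1/4,3/4]$. So changing one sign moves $\pi$, within that cell only, by at least $c\,c_2^2\eta^{2+\beta}$ in squared norm. The squared Hellinger distance between the two laws of the sample is at most $Kc_2^2n\eta^{2+\beta}=Kc_2^2$, with $K$ depending only on $u,v$. Fix $c_2$ so that this is at most $1/4$. Assouad's lemma gives the bound $c\eta^2=cn^{-2/(2+\beta)}$.

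The maximum of the two lower bounds is at least half their sum. ∎

### 6.6. Proofs of Corollary 1 and Proposition 3

*Corollary 1.* For fixed $\varepsilon$ we have $N\asymp k$, and comparing the two terms of Theorem 2 gives (i). For (ii), use Theorem 1 with (11), the bound $\operatorname{dist}(\lambda_Y,H_l)\le K2^{-l\alpha_2}$ and $2^l\asymp k^{1/(2\alpha_2+1)}$. The condition on $k$ absorbs the term $\log n/k$. For fixed $q_0$, $N\asymp\min(n\varepsilon^2,n^2\varepsilon^{4+\beta})$. As $\varepsilon\le1$, this diverges exactly when $n^2\varepsilon^{4+\beta}$ does, which gives (iii). ∎

*Proposition 3(i).* Apply Lemma 1 on $\{g\in H_l:\|g\|_\infty\le B\}$ with $2^l\asymp(1+k)^{1/(2\alpha_2+1)}$ and
$$\hat a(g)=\frac1n\sum_{i=1}^n\int_0^1g(y)\mathbf 1_{\{Z_i\ge y\}}\,dy,\qquad\hat b(g)=\frac1k\sum_{i:Z_i\le1}\Delta_ig(Z_i).$$
Here $w=\bar H$, $g_*=\lambda_Y$ and $v=K/k$. Together with (10) and (7), this gives the upper bound without [A5]. For $k<1$ the bound is trivial.

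For the lower bound, Step 3 above applies with $2q_0$ in place of $q_0$, and gives the term in $n$. Next take (15) with $\eta=1$, fixed signs, $q\equiv q_0$ and $h=1/\lceil k^{1/(2\alpha_2+1)}\rceil$. The law of $(X,Z)$ is free of $\theta$, and the confirmed sub-density is $q_0e^{-2y}(\lambda_YR+\rho)$. Neighbouring laws of the sample therefore satisfy $\mathsf H^2\le Kk\|b_\theta-b_{\theta'}\|^2\le Kc_3^2$. We conclude as in Step 2.

*Proposition 3(ii).* Use the conditional densities of Step 3 with $\eta=(1+k)^{-1/(2+\beta)}$. Take $q\equiv q_0$ and the censoring hazard $\mu(x,y)=2-\lambda(x,y)$. The two sub-densities are $q_0e^{-2y}\lambda$ and $e^{-2y}(2-q_0\lambda)$. Changing one sign alters $\lambda$ in one cell only, by at most $Kc_2\eta$. The squared Hellinger distance between the laws of the sample is thus at most $Kc_2^2k\eta^{2+\beta}\le Kc_2^2$. For $c_2$ small enough, Assouad's lemma gives the bound $c\eta^2$. ∎
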